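\documentclass[leqno]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\hR}{\widehat{\mathsf{R}}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\dn}{\overline{\nabla}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
\title{The Benamou--Brenier formula and the Schr\"odinger system for reversible Markov processes}
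\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Schr\"odinger problem for the process associated with an arbitrary regular, or quasi-regular, symmetric Dirichlet form. The marginals are absolutely continuous with respect to the symmetrizing measure and otherwise unrestricted. The process may jump or be killed, and it needs neither a heat kernel nor a carr\'e du champ. We prove that the entropic cost, in a time-symmetric normalization, is the least value of a quadratic kinetic energy plus $\varepsilon^2$ times a Fisher information, with a unique minimizer when the cost is finite. In the presence of jumps, the mobility is an additional unknown. We then use this formula to decide when the minimizer is described by Schr\"odinger potentials: the Schr\"odinger system is solvable for all absolutely continuous marginals if and only if the process is strongly ergodic. For a conservative process with a reversible probability measure, this condition is a weak Poincar\'e inequality. Solvability therefore holds on Wiener space, while it fails for a degenerate diffusion on the two-torus with smooth positive marginals.
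\end{abstract}

\section{Introduction}

In 1931 Schr\"odinger \cite{Sch31} asked how a large population of independent particles most probably travels between two observed distributions. Suppose that each particle follows a Markov process with semigroup $P_t$, symmetric with respect to a measure $m$. Let $\sR_\varepsilon$ be the joint law at times $0$ and $\varepsilon$ of the process started from $m$. For observations $\mu_0=\rho_0m$ and $\mu_1=\rho_1m$, the question becomes
\[
\boxed{\inf\bigl\{H(\gamma\mid\sR_\varepsilon):\gamma\text{ has marginals }\mu_0,\mu_1\bigr\},}
\]
where $H$ is the relative entropy. Schr\"odinger proposed a solution of the form $(f\otimes g)\sR_\varepsilon$, with
\begin{equation}\label{system}
f\,P_\varepsilon g=\rho_0,\qquad g\,P_\varepsilon f=\rho_1\qquad m\text{-a.e.}
\end{equation}
The density at intermediate times is then $P_{\varepsilon t}f\,P_{\varepsilon(1-t)}g$. We refer to \cite{Leo14,Nut21} for the general theory.

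For Brownian motion, the link with optimal transport is expressed by an analogue of the Benamou--Brenier formula \cite{BB00}. Its time-symmetric version is
\[
\boxed{\begin{aligned}
\varepsilon\inf_\gamma H(\gamma\mid\sR_\varepsilon)={}&\frac\varepsilon2\bigl(H(\mu_0\mid m)+H(\mu_1\mid m)\bigr)\\
&+\inf_{\partial_t\rho+\operatorname{div}(\rho v)=0}\int_0^1\!\!\int\Bigl(\frac{|v_t|^2}{2}+\frac{\varepsilon^2}{8}|\nabla\log\rho_t|^2\Bigr)\rho_t\,\de m\,\de t .
\end{aligned}}
\]
The dynamic problem has a constraint that does not involve $\varepsilon$, and an action that is quadratic in $v$ and affine in $\varepsilon^2$.

For finite-dimensional diffusions, identities of this kind come from large deviations and Girsanov's theorem; see \cite{DG87,CL95,Leo14,CGP16,GLR17}. Gigli and Tamanini \cite{GT20} gave an analytic proof on $\mathrm{RCD}^*(K,N)$ spaces, for bounded densities with bounded supports. Garatti, Nenna, Rota Nodari and Tamanini \cite{GNRT26}, whose paper is our starting point, treated marginals $e^{-V}$ on $\R^n$ with two-sided positive bounds on $D^2V$. They prove the Fokker--Planck version of the formula, and show that its only minimizer is the one built from \eqref{system}. Metric graphs are treated in \cite{KP26}. The analytic proofs first solve \eqref{system} and then estimate the solution well enough to integrate by parts. Both steps use the geometry of the space, and \cite[Section 6]{GTT22} records the formula as unknown already on $\mathrm{RCD}(K,\infty)$ spaces.

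We ask which reversible processes satisfy the two conclusions of \cite{GNRT26}, namely the dynamic formula and the description of its minimizer by \eqref{system}. Each conclusion meets a different obstacle.

For the formula, the obstacle is the lack of a gradient calculus. On fractals the energy measures may be singular with respect to $m$ \cite{Kus89}. For jump processes, exact dynamic formulas are known on graphs \cite{Leo14} and for Feller processes with a suitable core \cite{Kra18}, but their actions are not quadratic; see also \cite{MPR14}. Quadratic dynamic Schr\"odinger problems on graphs were introduced in \cite{CLMZ22}, using discrete transport metrics of the type found in \cite{Maa11,Mie11}. These do not reproduce the static cost (Example \ref{ex:two}).

For the system \eqref{system}, the obstacle is the lack of a transition density. The classical existence theorems \cite{For40,Beu60,Jam74,RT93} concern reference measures that have a density with respect to a product measure. So does \cite{GNB22}, which allows infinite cost for continuous positive kernels. In infinite dimension $\sR_\varepsilon$ is typically singular with respect to $m\otimes m$, and F\"ollmer and Gantert \cite{FG97} showed that the classical factorization theory can break down there.

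The following theorem answers both questions.

\begin{theorem}[Simplified version of Theorems \ref{thm:BB} and \ref{thm:system}]
Let $P_t$ be the semigroup of a regular symmetric Dirichlet form on $L^2(m)$, and let $\varepsilon>0$.
\begin{enumerate}[$(a)$]
\item For all probability densities with $\rho_i\log\rho_i\in L^1(m)$,
\[
\varepsilon\inf_\gamma H(\gamma\mid\sR_\varepsilon)=\frac\varepsilon2\bigl(H(\mu_0\mid m)+H(\mu_1\mid m)\bigr)+\inf_{(\rho,a,v)}\Bigl\{\frac12\|v\|_{\rho,a}^2+\varepsilon^2\mathcal I(\rho,a)\Bigr\}.
\]
Here $(\rho,v)$ solves a continuity equation from $\rho_0$ to $\rho_1$, the variable $a$ sets the mobility along the jumps, and $\mathcal I$ is a time-integrated Fisher information. None of these objects involves $\varepsilon$. When the value is finite, there is exactly one minimizer.
\item The system \eqref{system} has a solution for every pair of probability densities if and only if $P_t$ is strongly ergodic.
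\end{enumerate}
\end{theorem}

The entropy assumption in $(a)$ disappears once the marginal entropies are absorbed into the cost. Our proof reverses the usual order. We establish $(a)$ without potentials, which by $(b)$ need not exist. We then use its dependence on $\varepsilon$ to construct the potentials in the strongly ergodic case.

Several ingredients have a history. The twisted form $\E(ue^\varphi,ue^{-\varphi})$ is that of Davies \cite{Dav87}, and its jump part is the $\cosh$ Hamiltonian of \cite{MPR14}. Writing a function as an envelope of quadratic ones is the idea behind half-quadratic minimization \cite{GR92}. Uniform positivity of semigroups and its relation to weak spectral gaps were studied by Kusuoka and Aida; see \cite{Aid98,RW01}. The necessity in $(b)$ adapts the connection between asymptotically invariant sets and limits of coboundaries found by Schmidt \cite{Sch80}.

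\paragraph*{Outline of the contents} Section \ref{sec:setting} defines the static and dynamic problems. Section \ref{sec:main} explains the role of the mobility through examples and states the main results. Section \ref{sec:proofs} contains the technical results, followed by the proofs of the two theorems.

\section{Preliminaries and setting}\label{sec:setting}

\paragraph{The reference process} The following assumptions are in force throughout.

\begin{assumptions}\label{ass}
$X$ is a locally compact separable metric space, $m$ is a Radon measure with full support, and $(\E,\F)$ is a regular symmetric Dirichlet form on $L^2(m)$.
\end{assumptions}

A quasi-regular form is quasi-homeomorphic to a regular one \cite{CMR94}. Our results therefore transfer to quasi-regular forms, including the usual infinite-dimensional examples.

We use these standard facts from \cite{FOT11}. The semigroup $P_t=e^{tL}$ is given by sub-Markov kernels $\mathsf r_t(x,\de y)$ satisfying the Chapman--Kolmogorov equations. The measure $\sR_t=m(\de x)\mathsf r_t(x,\de y)$ is symmetric. We take elements of $\F$ to be quasi-continuous and write $\dn u(x,y)=u(y)-u(x)$. The Beurling--Deny formula reads
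\begin{equation}\label{BD}
\E(u,u')=\frac12\int\de\Gamma(u,u')+\frac12\iint\dn u\,\dn u'\,\de J+\int uu'\,\de\kappa .
\end{equation}
The energy measures $\Gamma(u)=\Gamma(u,u)$ of the strongly local part satisfy the chain rule, and we set $\Gamma(u+c)=\Gamma(u)$ for constants $c$. The jump measure $J$ is symmetric and $\sigma$-finite. The measures $\Gamma(u)$, $\kappa$ and the marginals of $J$ do not charge sets of zero capacity.

The space $\F$ carries the norm $\E_1(u)^{1/2}$, where $\E_1(u)=\E(u)+\|u\|_2^2$, and $\F_+$ is its positive cone. If $u\in\F_+$, then $u\wedge k\to u$ in $\F$. We write $\la\cdot,\cdot\ra$ for the scalar product of $L^2(m)$. A \emph{density} is a probability density with respect to $m$.

\paragraph{The Schr\"odinger problem} Let $\pi$ be a probability measure and $\sQ$ a measure of mass at most one. Set $H(\pi\mid\sQ)=\int\log(\de\pi/\de\sQ)\,\de\pi$ if $\pi\ll\sQ$, and $H(\pi\mid\sQ)=+\infty$ otherwise. The negative part of the integrand is always integrable, and $H\ge0$. If $\psi^-\in L^1(\pi)$ and $e^\psi\in L^1(\sQ)$, then
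\begin{equation}\label{DV}
H(\pi\mid\sQ)\ge\int\psi\,\de\pi-\log\int e^\psi\de\sQ\ge\int\psi\,\de\pi+1-\int e^\psi\de\sQ .
\end{equation}

Given densities $\rho_0,\rho_1$, let $\mu_i=\rho_im$ and let $\Pi(\rho_0,\rho_1)$ be the set of couplings of $\mu_0$ and $\mu_1$. The measure
\[
\sQ=(\sqrt{\rho_0}\otimes\sqrt{\rho_1})\,\sR_\varepsilon
\]
has mass $\la\sqrt{\rho_0},P_\varepsilon\sqrt{\rho_1}\ra\le1$. We define the \emph{symmetric entropic cost}
\[
S_\varepsilon(\rho_0,\rho_1)=\inf\{H(\gamma\mid\sQ):\gamma\in\Pi(\rho_0,\rho_1)\}\in[0,+\infty].
\]
If $\rho_i\log\rho_i\in L^1(m)$, then on $\Pi(\rho_0,\rho_1)$ we have
\[
H(\gamma\mid\sR_\varepsilon)=H(\gamma\mid\sQ)+\tfrac12H(\mu_0\mid m)+\tfrac12H(\mu_1\mid m),
\]
so this is the usual problem up to a constant.

When $S_\varepsilon$ is finite, there is a unique optimal plan $\gamma^\varepsilon=p\,\sR_\varepsilon$, because $H(\cdot\mid\sQ)$ is strictly convex and has narrowly compact sublevels. The \emph{entropic interpolation} $\rho_t^\varepsilon$, $t\in[0,1]$, is the density of the $z$-marginal of
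\begin{equation}\label{interp}
p(x,y)\,m(\de x)\,\mathsf r_{\varepsilon t}(x,\de z)\,\mathsf r_{\varepsilon(1-t)}(z,\de y).
\end{equation}
A \emph{solution} of \eqref{system} is a pair of Borel functions $f,g:X\to[0,+\infty)$ such that $(f\otimes g)\sR_\varepsilon\in\Pi(\rho_0,\rho_1)$.

\paragraph{Continuity triples} For $u\in\F_+$ and $\varphi\in\F\cap L^\infty$ put
\[
N_u(\varphi)=\int u^2\,\de\Gamma(\varphi)+\iint u(x)u(y)(\dn\varphi)^2\,\de J .
\]
The space $\mathcal T$ of \emph{test functions} consists of those $\varphi\in\F\cap L^\infty$ for which there is a constant $C$ with $N_u(\varphi)\le C\E_1(u)$ for all $u\in\F_+$. For Brownian motion it contains $C_c^\infty(\R^n)$. In general it contains
\[
\mathcal D=\{g\in D(L):g,Lg\in L^\infty\}
\]
by Lemma \ref{lem:test}, and so it is dense in $\F$. Let $\mathcal S$ be the space of step functions $\varphi=\sum_i\mathbf 1_{[t_i,t_{i+1})}\varphi_i$ with $0=t_0<\dots<t_n=1$ and $\varphi_i\in\mathcal T$.

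An \emph{admissible curve} is a curve of densities $(\rho_t)_{t\in[0,1]}$, weakly continuous in $L^1(m)$, such that $u=\sqrt\rho$ belongs to $L^2(0,1;\F)$. Approximation by simple functions gives a jointly Borel version of $u$ that is quasi-continuous for a.e.\ $t$. We associate with the curve the $\sigma$-finite measure and the linear functional
\[
\sigma=u_t(x)u_t(y)\,J(\de x,\de y)\,\de t,\qquad
\ell_\rho(\varphi)=\sum_i\int\varphi_i(\rho_{t_{i+1}}-\rho_{t_i})\,\de m\quad(\varphi\in\mathcal S).
\]

For $a\ge1$ define
\begin{equation}\label{Phi}
\Phi(a)=\sup_{r\in\R}\Bigl\{\frac{ar^2}{2}-\cosh r+1\Bigr\}.
\end{equation}
The supremum is attained where $\sinh r/r=a$, with $\sinh0/0=1$. The function $\Phi$ is nonnegative, continuous, strictly convex and superlinear, and $\Phi(1)=0$.

A \emph{mobility factor} is a Borel function $a:[0,1]\times X\times X\to[1,+\infty)$ with $\int\Phi(a)\,\de\sigma<\infty$, considered up to $\sigma$-null sets. It defines a Hilbert seminorm on $\mathcal S$,
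\[
\|\varphi\|_{\rho,a}^2=\int_0^1\!\!\int u_t^2\,\de\Gamma(\varphi_t)\,\de t+\int a\,(\dn\varphi)^2\,\de\sigma .
\]
This is finite by \eqref{Phi}, since $\dn\varphi$ is bounded and belongs to $L^2(\sigma)$. The space of velocities $\mathrm{Tan}_{\rho,a}$ is the associated Hilbert completion, and $D\varphi$ denotes the class of $\varphi$ in it.

\begin{definition}
A \emph{continuity triple} $(\rho,a,v)$ consists of an admissible curve, a mobility factor and a velocity $v\in\mathrm{Tan}_{\rho,a}$ such that
\begin{equation}\label{CE}
\ell_\rho(\varphi)=\la v,D\varphi\ra_{\rho,a}\qquad\text{for all }\varphi\in\mathcal S.
\end{equation}
Its action is $\mathcal A_\varepsilon(\rho,a,v)=\frac12\|v\|_{\rho,a}^2+\varepsilon^2\mathcal I(\rho,a)$, where
\[
\mathcal I(\rho,a)=\int_0^1\E(\sqrt{\rho_t})\,\de t+\int\Phi(a)\,\de\sigma .
\]
\end{definition}

If $J=0$, the variable $a$ plays no role. For Brownian motion, $\mathrm{Tan}_{\rho,a}$ is a space of vector fields in $L^2(\rho_t\,\de x\,\de t)$, equation \eqref{CE} is a weak form of $\partial_t\rho+\operatorname{div}(\rho v)=0$, and $\E(\sqrt\rho)=\frac18\int|\nabla\log\rho|^2\rho\,\de x$.

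\paragraph{Strong ergodicity} Fix a Borel function $w>0$ with $\|w\|_2=1$, and put $\hm=w^2m$ and $\hR_t=(w\otimes w)\sR_t$.

\begin{definition}
The semigroup is \emph{strongly ergodic} if, for every sequence of Borel sets,
\[
\hR_1(A_n\times A_n^c)\to0\quad\Longrightarrow\quad\hm(A_n)\,\hm(A_n^c)\to0 .
\]
It is \emph{irreducible} if this holds for constant sequences.
\end{definition}

Changing $w$ replaces $\hm$ and $\hR_1$ by equivalent finite measures, so the choice of $w$ does not matter. The marginals of $\hR_t$ are equivalent to $m$. Indeed, if $\hR_t(A\times X)=0$, then $P_t(w\mathbf 1_A)=0$, and $P_t$ is injective on $L^2(m)$.

\section{The choice of the mobility and the main results}\label{sec:main}

In discrete transport metrics, the mobility of an edge is a prescribed mean of the densities at its endpoints. No such choice reproduces the entropic cost.

\begin{example}\label{ex:two}
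Let $X=\{0,1\}$, with counting measure and unit jump rates. There is only one coupling of the two Dirac masses, so
\[
\varepsilon S_\varepsilon(\mathbf 1_{\{0\}},\mathbf 1_{\{1\}})=-\varepsilon\log\frac{1-e^{-2\varepsilon}}2\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]
The kinetic energy of a fixed continuous Riemannian metric on the open simplex is bounded away from zero on curves joining these two points. Adding a nonnegative Fisher information to it cannot give $\varepsilon S_\varepsilon$.
\end{example}

The next computation shows which mobility the entropic interpolation uses.

\begin{example}\label{ex:graph}
Let $X$ be finite and $\kappa=0$, and take $f,g>0$ with $\la f,P_\varepsilon g\ra=1$. Put
\[
f_t=P_{\varepsilon t}f,\quad g_t=P_{\varepsilon(1-t)}g,\quad\rho_t=u_t^2=f_tg_t,\quad\varphi_t=\tfrac12\log(g_t/f_t),\quad r_t=\dn\varphi_t .
\]
Since $f_t(x)g_t(y)-f_t(y)g_t(x)=2u_t(x)u_t(y)\sinh r_t$, every $\psi$ satisfies
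\[
\frac{\de}{\de t}\int\psi\rho_t\,\de m=\varepsilon\iint u_t(x)u_t(y)\sinh r_t\;\dn\psi\,\de J .
\]
This is \eqref{CE} with $a=\sinh r/r$ and $v=\varepsilon\dn\varphi$. For this triple, the action per unit time is
\[
\varepsilon^2\Bigl(\iint u_t(x)u_t(y)\,r_t\sinh r_t\,\de J+\E(f_t,g_t)\Bigr)=\varepsilon\frac{\de}{\de t}\int\varphi_t\rho_t\,\de m .
\]
Its integral over $[0,1]$ is $\varepsilon H((f\otimes g)\sR_\varepsilon\mid\sQ)$. The mobility $a\,u_t(x)u_t(y)$ is the logarithmic mean of $f_t(x)g_t(y)$ and $f_t(y)g_t(x)$, which is not a function of $\rho_t$ alone.
\end{example}

We therefore let the minimization choose the mobility, at the price $\Phi$.

\begin{theorem}[Benamou--Brenier formula]\label{thm:BB}
Under Assumptions \ref{ass}, for every $\varepsilon>0$ and all densities $\rho_0,\rho_1$,
\[
\varepsilon S_\varepsilon(\rho_0,\rho_1)=\inf\bigl\{\mathcal A_\varepsilon(\rho,a,v):(\rho,a,v)\text{ continuity triple from }\rho_0\text{ to }\rho_1\bigr\},
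\]
with $\inf\emptyset=+\infty$. If this value is finite, there is exactly one minimizing triple, and its curve is the entropic interpolation.
\end{theorem}

\begin{proof}[Sketch]
Minimizing over $(a,v)$ gives an action that can be expressed through $\E$ alone. We bound it below by testing with logarithms of heat flows. To bound it above, we use the additivity of the static cost along the entropic interpolation, average in time, and differentiate \eqref{DV}. The full proof is in Sections \ref{sec:tech} and \ref{sec:proofBB}.
\end{proof}

\begin{corollary}\label{cor}
Under Assumptions \ref{ass}, the cost $S_\varepsilon(\rho_0,\rho_1)$ is finite for all $\varepsilon>0$ or for none. In the first case, $\varepsilon S_\varepsilon$ is a nondecreasing concave function of $\varepsilon^2$. Moreover, for $s,t>0$ and Borel sets $A,B$,
\begin{equation}\label{compare}
\hR_s(A\times B)\ge\hR_t(A\times B)^{\theta},\qquad\theta=\max\{s/t,t/s\}.
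\end{equation}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:BB}, $\varepsilon S_\varepsilon$ is an infimum of functions $K+\varepsilon^2I$ with $K,I\ge0$. This gives the first two claims and the inequality $S_s\le\theta S_t$. Put $f=w\mathbf 1_A$ and $g=w\mathbf 1_B$. The infimum of $H(\cdot\mid(f\otimes g)\sR_t)$ over all probability measures is $-\log\hR_t(A\times B)$. By Lemma \ref{lem:static}$(c)$, it also equals
\[
\inf_{\rho_0,\rho_1}\bigl\{S_t(\rho_0,\rho_1)+\tfrac12H(\mu_0\mid f^2m)+\tfrac12H(\mu_1\mid g^2m)\bigr\}.
\]
All three terms are nonnegative, and \eqref{compare} follows.
\end{proof}

For $s>t$, inequality \eqref{compare} is a continuous-time version of \cite[Theorem 1.3]{Sag18}.

\begin{remark}
On a finite graph without killing, consider a positive curve and choose $a$ so that the mobility is the logarithmic mean of $\rho_t(x)$ and $\rho_t(y)$. This means $a=\sinh r/r$ with $r=\dn\log u_t$. Up to normalization, the kinetic energy is then that of \cite{Maa11,Mie11}, and a direct computation gives $\mathcal I(\rho,a)=\frac14\int_0^1\E(\rho_t,\log\rho_t)\,\de t$. Thus the dynamic Schr\"odinger problem of that geometry is obtained from ours by fixing $a$, and its value bounds $\varepsilon S_\varepsilon$ from above.
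\end{remark}

Our second result says when the minimizer has the form predicted by Schr\"odinger.

\begin{theorem}[Solvability of the Schr\"odinger system]\label{thm:system}
Let Assumptions \ref{ass} hold and let $\varepsilon>0$.
\begin{enumerate}[$(a)$]
\item Suppose that the semigroup is strongly ergodic. Then \eqref{system} has a solution for all densities $\rho_0,\rho_1$, unique a.e.\ up to $(f,g)\mapsto(cf,g/c)$. The plan $(f\otimes g)\sR_\varepsilon$ depends continuously, in total variation, on $(\rho_0,\rho_1)\in L^1\times L^1$. If $S_\varepsilon(\rho_0,\rho_1)<\infty$, this plan is optimal, and the minimizing curve in Theorem \ref{thm:BB} is $P_{\varepsilon t}f\,P_{\varepsilon(1-t)}g$.
\item Suppose that the semigroup is not strongly ergodic. Then there are densities for which \eqref{system} has no solution. If the semigroup is irreducible, they can be chosen positive a.e.\ and with finite cost.
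\item Suppose that $m(X)=1$ and $P_t1=1$. Then strong ergodicity is equivalent to the weak Poincar\'e inequality: for every $r>0$ there is $C_r<\infty$ such that
\[
\operatorname{Var}_m(u)\le C_r\,\E(u)+r\|u\|_\infty^2\qquad\text{for all }u\in\F\cap L^\infty .
\]
\end{enumerate}
\end{theorem}

\begin{example}
A process with an a.e.\ positive heat kernel is strongly ergodic, since $\hm\otimes\hm\ll\hR_1$. By the Gaussian Poincar\'e inequality, so is the Ornstein--Uhlenbeck process on Wiener space, although $\sR_\varepsilon\perp m\otimes m$ in that case. The same argument covers infinite spin systems whose Glauber dynamics has a spectral gap.

The symmetric simple exclusion process on $\mathbb Z^d$, with a nontrivial Bernoulli measure, is irreducible but not strongly ergodic. To see the latter, let $Z_n$ be the centered number of particles in a cube of side $n$, and put $u_n=\arctan(n^{-d/2}Z_n)$. Then $\E(u_n)=O(1/n)$, while the central limit theorem keeps $\operatorname{Var}_m(u_n)$ away from zero.
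\end{example}

\begin{example}\label{ex:torus}
On $X=\R^2/\mathbb Z^2$ with Lebesgue measure, let $L=\frac12(\xi\cdot\nabla)^2$, where the slope of $\xi$ is a Liouville number. This process is irreducible. For every $\varepsilon>0$ there are smooth, strictly positive densities with finite cost for which \eqref{system} has no Borel solution. We prove this at the end of Section \ref{sec:proofsystem}. Theorem \ref{thm:BB} still applies to these densities.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Technical results}\label{sec:tech}

We begin with the static problem. The first lemma collects classical facts, compare \cite{Nut21}. We include the proofs because $\sQ$ need not have a density with respect to a product measure. Write $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$, and let $T_k$ denote truncation to $[-k,k]$.

\begin{lemma}\label{lem:static}
Let $\rho_0,\rho_1$ be densities.
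\begin{enumerate}[$(a)$]
\item $S_\varepsilon(\rho_0,\rho_1)$ is the supremum, over bounded Borel functions $\alpha,\beta$, of
\[
\mathfrak D(\alpha,\beta)=\int\alpha\,\de\mu_0+\int\beta\,\de\mu_1-\log\int e^{\alpha\oplus\beta}\de\sQ .
\]
\item If $S_\varepsilon(\rho_0,\rho_1)<\infty$ and $\gamma=e^{\alpha\oplus\beta}\sQ\in\Pi(\rho_0,\rho_1)$ with real Borel $\alpha,\beta$, then $\gamma=\gamma^\varepsilon$.
\item If $f,g\ge0$ have $L^2$ norm at most one and $\gamma\in\Pi(\rho_0,\rho_1)$, then
\[
H(\gamma\mid(f\otimes g)\sR_\varepsilon)=H(\gamma\mid\sQ)+\tfrac12H(\mu_0\mid f^2m)+\tfrac12H(\mu_1\mid g^2m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ Both sides are infinite if $\sQ=0$. Otherwise keep $\sQ$ fixed, and view the minimum of $H(\cdot\mid\sQ)$ as a function of the two prescribed marginals. This function is convex and has narrowly compact sublevels. Its Legendre transform on $C_b\times C_b$ is $\log\int e^{\alpha\oplus\beta}\de\sQ$. The claim follows from the Fenchel--Moreau theorem and \eqref{DV}.

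$(b)$ Put $\psi=\alpha\oplus\beta$. We have $\psi^-\in L^1(\gamma)$, and \eqref{DV} applied to $\psi^+$ gives $\psi^+\in L^1(\gamma^\varepsilon)$. The functions $T_k\alpha\oplus T_k\beta$ have the same integral under both plans. Their positive and negative parts increase to those of $\psi$. Hence $\int\psi\,\de\gamma=\int\psi\,\de\gamma^\varepsilon$, and this number is finite. Now \eqref{DV} gives $H(\gamma\mid\sQ)=\int\psi\,\de\gamma^\varepsilon\le H(\gamma^\varepsilon\mid\sQ)$.

$(c)$ If $\gamma\not\ll(f\otimes g)\sR_\varepsilon$, both sides are infinite. Otherwise the identity holds between the integrands, all of which have integrable negative parts.
\end{proof}

The entropic interpolation can be characterized without potentials.

\begin{lemma}\label{lem:glue}
Let $0=t_0<\dots<t_n=1$ and $h_i=\varepsilon(t_{i+1}-t_i)$. Let $\eta_0,\dots,\eta_n$ be densities with $\eta_0=\rho_0$ and $\eta_n=\rho_1$. Then
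\begin{equation}\label{triangle}
S_\varepsilon(\rho_0,\rho_1)\le\sum_iS_{h_i}(\eta_i,\eta_{i+1}).
\end{equation}
Suppose that the left-hand side is finite. Then equality holds if and only if $\eta_i=\rho^\varepsilon_{t_i}$ for all $i$. Moreover, $t\mapsto\rho_t^\varepsilon$ is continuous in $L^1(m)$.
\end{lemma}

\begin{proof}
On $X^{n+1}$ consider
\[
\mathbf Q=\sqrt{\rho_0(x_0)\rho_1(x_n)}\;m(\de x_0)\prod_i\mathsf r_{h_i}(x_i,\de x_{i+1}),
\]
whose $(x_0,x_n)$-marginal is $\sQ$. Put $\sQ_i=(\sqrt{\eta_i}\otimes\sqrt{\eta_{i+1}})\sR_{h_i}$. Let $\pi_i=z_i\sQ_i\in\Pi(\eta_i,\eta_{i+1})$, with $z_i=0$ where $\eta_i\otimes\eta_{i+1}=0$, and set $Z=\prod_iz_i(x_i,x_{i+1})$.

The measure $Z\mathbf Q$ is the law of the Markov chain with initial law $\mu_0$ and transition kernels
\[
z_i(x,y)\sqrt{\eta_{i+1}(y)/\eta_i(x)}\;\mathsf r_{h_i}(x,\de y).
\]
Its consecutive two-point marginals are the $\pi_i$. By \eqref{DV}, every probability measure $\pi$ with these consecutive marginals satisfies
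\begin{equation}\label{markov}
H(\pi\mid\mathbf Q)\ge\int\log Z\,\de\pi=\sum_iH(\pi_i\mid\sQ_i)=H(Z\mathbf Q\mid\mathbf Q).
\end{equation}
To prove \eqref{triangle}, we may assume its right-hand side finite. Take the $\pi_i$ optimal and project $Z\mathbf Q$ onto $(x_0,x_n)$, which does not increase the entropy.

Now let $S_\varepsilon$ be finite and put $\pi^\varepsilon=\frac{\de\gamma^\varepsilon}{\de\sQ}(x_0,x_n)\mathbf Q$. This measure has entropy $S_\varepsilon$ and one-point marginals $\rho^\varepsilon_{t_i}m$. By strict convexity, it is the only minimizer of $H(\cdot\mid\mathbf Q)$ with first and last marginals $\mu_0,\mu_1$.

If $\eta_i=\rho^\varepsilon_{t_i}$, the consecutive marginals of $\pi^\varepsilon$ are absolutely continuous with respect to the $\sQ_i$. Then \eqref{markov} with $\pi=\pi^\varepsilon$ gives equality in \eqref{triangle}. Conversely, equality forces $Z\mathbf Q=\pi^\varepsilon$ for the optimal $\pi_i$, and hence $\eta_i=\rho^\varepsilon_{t_i}$.

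Finally, the map $p\mapsto\rho_t^\varepsilon$ given by \eqref{interp} extends to a linear contraction from $L^1(\sR_\varepsilon)$ to $L^1(m)$. For $f,g\in L^2$ it sends $f\otimes g$ to $P_{\varepsilon t}f\,P_{\varepsilon(1-t)}g$, which is $L^1$-continuous in $t$. These products span a dense subspace, so continuity holds for every $p$.
\end{proof}

The next lemma takes the place of gradient estimates for the potentials. Define
\[
\Theta_u(\varphi)=\frac12\int u^2\,\de\Gamma(\varphi)+\iint u(x)u(y)\bigl(\cosh\dn\varphi-1\bigr)\de J\;\ge\;\frac12N_u(\varphi).
\]

\begin{lemma}\label{lem:test}
Let $u\in\F_+$.
\begin{enumerate}[$(a)$]
\item If $\varphi\in\mathcal T$, multiplication by $e^{\pm\varphi}$ is bounded on $\F$, and
\[
\E(ue^\varphi,ue^{-\varphi})=\E(u)-\Theta_u(\varphi).
\]
\item Let $f,g\in\mathcal D$ and $\delta>0$ be such that $F=\delta+f$ and $G=\delta+g$ are bounded below by a positive constant. Then $\varphi=\frac12\log(G/F)$ satisfies
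\[
\Theta_u(\varphi)\le\E(u)+\frac12\int\Bigl(\frac{Lf}F+\frac{Lg}G\Bigr)u^2\,\de m .
\]
\item Every $g\in\mathcal D$ satisfies $N_u(g)\le72\|g\|_\infty^2\E(u)+36\|g\|_\infty\|Lg\|_\infty\|u\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We abbreviate $u(x)$ to $u_x$.

$(a)$ Suppose first that $u$ is bounded. The Leibniz rule and the inequality $|\dn(u\varphi)|\le\|\varphi\|_\infty|\dn u|+(u_x\wedge u_y)|\dn\varphi|$ give
\[
\E(u\varphi)\le2\|\varphi\|_\infty^2\E(u)+N_u(\varphi)\le C\E_1(u).
\]
By truncation, closedness of $\E$ and splitting into positive and negative parts, multiplication by $\varphi$ is bounded on $\F$. The exponential series gives the same for $e^{\pm\varphi}$.

For bounded $u$, the identity follows from \eqref{BD}, because
\begin{gather*}
\de\Gamma(ue^\varphi,ue^{-\varphi})=\de\Gamma(u)-u^2\de\Gamma(\varphi),\\
\dn(ue^\varphi)\,\dn(ue^{-\varphi})=(\dn u)^2-2u_xu_y(\cosh\dn\varphi-1).
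\end{gather*}
For general $u$, apply it to $u\wedge k$ and use monotone convergence in $\Theta$.

$(b)$ By the same truncation, we may assume that $u$ is bounded. Then $u^2/F$ and $u^2/G$ belong to $\F$, and the last term of the claimed inequality equals
\[
-\tfrac12\E(u^2/F,f)-\tfrac12\E(u^2/G,g).
\]
We estimate its three parts in \eqref{BD}. With $\psi=\frac12\log(FG)$, the local part is the integral of
\[
\tfrac12u^2\de\Gamma(\varphi)+\tfrac12u^2\de\Gamma(\psi)-u\,\de\Gamma(u,\psi)\ge\tfrac12u^2\de\Gamma(\varphi)-\tfrac12\de\Gamma(u).
\]
The jump part is the $J$-integral of
\[
\frac14\Bigl(u_x^2\frac{G_y}{G_x}+u_y^2\frac{F_x}{F_y}\Bigr)+\frac14\Bigl(u_y^2\frac{G_x}{G_y}+u_x^2\frac{F_y}{F_x}\Bigr)-\frac{u_x^2+u_y^2}2 .
\]
By the arithmetic--geometric mean inequality in each bracket, this is at least $u_xu_y(\cosh\dn\varphi-1)-\frac12(\dn u)^2$. The killing part is the $\kappa$-integral of $-\frac12u^2(f/F+g/G)\ge-u^2$. The three lower bounds add up to $\Theta_u(\varphi)-\E(u)$.

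$(c)$ For $g\ne0$, apply $(b)$ with $f=0$ and $\delta=2\|g\|_\infty$. Since $\|g\|_\infty\le G\le3\|g\|_\infty$, we have $N_u(g)\le36\|g\|_\infty^2N_u(\varphi)\le72\|g\|_\infty^2\Theta_u(\varphi)$, and the claim follows.
\end{proof}

For an admissible curve $\rho=u^2$, set
\[
\mathcal J_\varepsilon(\rho)=\sup_{\varphi\in\mathcal S}\Bigl\{\ell_\rho(\varphi)+\varepsilon\int_0^1\E(u_te^{\varphi_t},u_te^{-\varphi_t})\,\de t\Bigr\}.
\]

\begin{proposition}\label{prop:mobility}
For every admissible curve, $\varepsilon\mathcal J_\varepsilon(\rho)$ is the infimum of $\mathcal A_\varepsilon(\rho,a,v)$ over the continuity triples with curve $\rho$. If it is finite, it is attained by exactly one pair $(a,v)$.
\end{proposition}

\begin{proof}
Write $\Theta(\varphi)=\int_0^1\Theta_{u_t}(\varphi_t)\,\de t$. By Lemma \ref{lem:test}$(a)$,
\[
\mathcal J_\varepsilon(\rho)=M+\varepsilon\int_0^1\E(u_t)\,\de t,\qquad M=\sup_{\mathcal S}(\ell_\rho-\varepsilon\Theta).
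\]
For a continuity triple, Young's inequality and \eqref{Phi} give
\[
\ell_\rho(\varphi)\le\frac1{2\varepsilon}\|v\|_{\rho,a}^2+\frac\varepsilon2\|\varphi\|_{\rho,a}^2\le\frac1{2\varepsilon}\|v\|_{\rho,a}^2+\varepsilon\int\Phi(a)\,\de\sigma+\varepsilon\Theta(\varphi).
\]
Hence $\varepsilon\mathcal J_\varepsilon(\rho)\le\mathcal A_\varepsilon(\rho,a,v)$.

Conversely, let $M<\infty$. For a finite-dimensional subspace $V\subset\mathcal S$, let $K_V$ be the set of mobility factors $a$ such that
\begin{equation}\label{KV}
\ell_\rho(\psi)-\frac\varepsilon2\|\psi\|_{\rho,a}^2+\varepsilon\int\Phi(a)\,\de\sigma\le M\qquad\text{for all }\psi\in V .
\end{equation}

\emph{The set $K_V$ is nonempty.} Since $M<\infty$, the functional $\ell_\rho$ vanishes on the kernel of $\|\cdot\|_{\rho,1}$. Also, $\Theta$ is unchanged by adding elements of this kernel, and $\Theta\ge\frac12\|\cdot\|_{\rho,1}^2$. Thus $\ell_\rho-\varepsilon\Theta$ has a maximizer $\varphi$ on $V$. Put $a=\sinh(\dn\varphi)/\dn\varphi$. The Euler--Lagrange equation is $\ell_\rho(\psi)=\varepsilon\la D\varphi,D\psi\ra_{\rho,a}$ for $\psi\in V$. The left-hand side of \eqref{KV} is therefore largest at $\psi=\varphi$. There it equals $\ell_\rho(\varphi)-\varepsilon\Theta(\varphi)\le M$, by the equality case of \eqref{Phi}.

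\emph{The set $K_V$ is weakly compact.} Fix a strictly positive $\zeta\in L^1(\sigma)\cap L^\infty(\sigma)$. Taking $\psi=0$ shows that $\int\Phi(a)\,\de\sigma\le M/\varepsilon$ on $K_V$. Since $\Phi$ is superlinear, $K_V$ is uniformly integrable for the finite measure $\zeta\sigma$, and also for each of the finite measures $(\dn\psi)^2\sigma$. Fatou's lemma and Vitali's theorem show that $K_V$ is closed in $L^1(\zeta\sigma)$. It is convex, so it is weakly compact by the Dunford--Pettis theorem.

The sets $K_V$ decrease as $V$ increases, so they have a common element $a$. For this $a$, inequality \eqref{KV} holds on all of $\mathcal S$. The Riesz theorem gives a unique $v$ satisfying \eqref{CE}, and
\[
\frac1{2\varepsilon}\|v\|_{\rho,a}^2=\sup_{\psi\in\mathcal S}\Bigl\{\ell_\rho(\psi)-\frac\varepsilon2\|\psi\|_{\rho,a}^2\Bigr\}\le M-\varepsilon\int\Phi(a)\,\de\sigma .
\]
Thus $\mathcal A_\varepsilon(\rho,a,v)\le\varepsilon\mathcal J_\varepsilon(\rho)$. The supremum in the last display is convex in $a$, and $\Phi$ is strictly convex. This proves uniqueness.
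\end{proof}

\subsection{Proof of the Benamou--Brenier formula}\label{sec:proofBB}

We first bound the action of an arbitrary curve from below.

\begin{proposition}\label{prop:lower}
Every admissible curve satisfies $S_\varepsilon(\rho_0,\rho_1)\le\mathcal J_\varepsilon(\rho)$.
\end{proposition}

\begin{proof}
Take nonnegative $f,g\in\mathcal D$ and $\delta>0$, and set
\[
f_t=P_{\varepsilon t}f,\qquad g_t=P_{\varepsilon(1-t)}g,\qquad\varphi_t=\frac12\log\frac{\delta+g_t}{\delta+f_t}.
\]
Below, $C$ may depend on $f,g,\delta,\varepsilon$. The functions $f_t,g_t,Lf_t,Lg_t$ are uniformly bounded, and $t\mapsto f_t,g_t$ are Lipschitz in $L^\infty$. The mean value formula gives
\[
\Bigl|\dn\log\frac{\delta+g_t}{\delta+g_s}\Bigr|\le C|\dn(g_t-g_s)|+C\|g_t-g_s\|_\infty|\dn g_s| .
\]
The chain rule gives the corresponding bound for energy measures, and both bounds also hold for $f$. Hence Lemma \ref{lem:test}$(c)$ yields, for all $u\in\F_+$,
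\[
N_u(\varphi_t)\le C\E_1(u),\qquad N_u(\varphi_t-\varphi_s)\le C|t-s|\,\E_1(u).
\]
In particular $\varphi_t\in\mathcal T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{holder}
|\Theta_u(\varphi_t)-\Theta_u(\varphi_s)|\le C|t-s|^{1/2}\E_1(u).
\end{equation}

Let $\varphi^n\in\mathcal S$ equal $\varphi_{i/n}$ on $[i/n,(i+1)/n)$. Summation by parts gives
\[
\ell_\rho(\varphi^n)=\int\varphi_1\,\de\mu_1-\int\varphi_0\,\de\mu_0-\int_0^1\!\!\int\partial_t\varphi_t\;\rho_{\lceil nt\rceil/n}\,\de m\,\de t,
\]
where
\[
\partial_t\varphi_t=-\frac\varepsilon2\Bigl(\frac{Lf_t}{\delta+f_t}+\frac{Lg_t}{\delta+g_t}\Bigr)
\]
is uniformly bounded. Insert $\varphi^n$ in the definition of $\mathcal J_\varepsilon$ and let $n\to\infty$. By \eqref{holder} and the weak continuity of $\rho$,
\[
\mathcal J_\varepsilon(\rho)\ge\int\varphi_1\,\de\mu_1-\int\varphi_0\,\de\mu_0+\int_0^1\Bigl(\varepsilon\E(u_t)-\varepsilon\Theta_{u_t}(\varphi_t)-\int\partial_t\varphi_t\,\rho_t\,\de m\Bigr)\de t .
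\]
The time integrand is nonnegative by Lemma \ref{lem:test}$(b)$. Therefore
\begin{equation}\label{lowerfg}
\mathcal J_\varepsilon(\rho)\ge-\frac12\int\log\frac{\delta+P_\varepsilon g}{\delta+f}\,\de\mu_0-\frac12\int\log\frac{\delta+P_\varepsilon f}{\delta+g}\,\de\mu_1 .
\end{equation}
This extends to all nonnegative $f,g\in L^2\cap L^\infty$. Indeed, the averages $h^{-1}\int_0^hP_sf\,\de s$ belong to $\mathcal D$, are uniformly bounded, and tend to $f$ in $L^2$ as $h\to0$.

Now let $\alpha,\beta$ be bounded, and put $f=\sqrt{\rho_0}\,e^\alpha$ and $g=\sqrt{\rho_1}\,e^\beta$. Apply \eqref{lowerfg} to $f\wedge k$ and $g\wedge k$ with $\delta=1/k$. On $\{\rho_0>0\}$, the ratio
\[
b_k=\frac{1/k+P_\varepsilon(g\wedge k)}{1/k+f\wedge k}
\]
tends to $P_\varepsilon g/f$. It is at most $\max\{1,P_\varepsilon g/f\}$, because $P_\varepsilon(g\wedge k)\le(P_\varepsilon g)\wedge k$. By Jensen's inequality and dominated convergence,
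\[
-\frac12\int\log b_k\,\de\mu_0\ge\int\alpha\,\de\mu_0-\frac12\log\int f^2b_k\,\de m\longrightarrow\int\alpha\,\de\mu_0-\frac12\log\la f,P_\varepsilon g\ra .
\]
The second term of \eqref{lowerfg} is treated in the same way. We obtain $\mathcal J_\varepsilon(\rho)\ge\mathfrak D(\alpha,\beta)$, and Lemma \ref{lem:static}$(a)$ concludes.
\end{proof}

The opposite inequality is where earlier analytic proofs use the potentials. We work directly with the static cost over short time intervals.

\begin{proposition}\label{prop:upper}
If $S=S_\varepsilon(\rho_0,\rho_1)$ is finite, the entropic interpolation is admissible and $\mathcal J_\varepsilon(\rho^\varepsilon)\le S$.
\end{proposition}

\begin{proof}
Write $\rho_t=\rho_t^\varepsilon$ and $u_t=\sqrt{\rho_t}$.

\emph{Step 1: an inequality between two times.} Put $\Sigma(0)=0$ and $\Sigma(t)=S_{\varepsilon t}(\rho_0,\rho_t)$ for $0<t\le1$. The equality case of Lemma \ref{lem:glue} gives
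\[
S_{\varepsilon(t-s)}(\rho_s,\rho_t)=\Sigma(t)-\Sigma(s)\qquad(0\le s<t\le1).
\]
Extend $\rho$ to an even $2$-periodic curve on $\R$. Extend $\Sigma$ to an odd function with $\Sigma(t+2)=\Sigma(t)+2S$. By symmetry of the cost and \eqref{triangle}, the last display holds with $\le$ for all real $s<t$. Applying \eqref{DV} to $\psi=\dn\varphi$, with $\varphi$ bounded, we find
\begin{equation}\label{twotimes}
\int\varphi(\rho_t-\rho_s)\,\de m+1-\bigl\la u_se^{-\varphi},P_{\varepsilon(t-s)}(u_te^\varphi)\bigr\ra\le\Sigma(t)-\Sigma(s).
\end{equation}

\emph{Step 2: averaging in time.} Let $k_\lambda(r)=\frac\lambda2e^{-\lambda|r|}$, and set
\[
\rho^\lambda=k_\lambda*\rho,\qquad u^\lambda=\sqrt{\rho^\lambda},\qquad\Sigma^\lambda=k_\lambda*\Sigma .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\int k_\lambda(r)\,u_{s-r}(x)\,u_{t-r}(y)\,\de r\le u_s^\lambda(x)\,u_t^\lambda(y).
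\end{equation}
Hence \eqref{twotimes} also holds for $\rho^\lambda,u^\lambda,\Sigma^\lambda$.

The function $\Sigma^\lambda$ is Lipschitz, and the symmetries of $\Sigma$ give $\Sigma^\lambda(0)=0$ and $\Sigma^\lambda(1)=S$. The curve $\rho^\lambda$ is $C^1$ in $L^1(m)$. Since $k_\lambda(r+h)\le e^{\lambda|h|}k_\lambda(r)$, we also have
\begin{equation}\label{lip}
\|u^\lambda_{s+h}-u_s^\lambda\|_2\le e^{\lambda|h|/2}-1 .
\end{equation}

\emph{Step 3: differentiation.} Let $t=s+h$ with $h>0$, and write $P=P_{\varepsilon h}$. This is a positive semidefinite contraction, so
\[
\tfrac12\la u_s^\lambda,(1-P)u_s^\lambda\ra\le1-\la u_s^\lambda,Pu_t^\lambda\ra\le\Sigma^\lambda(t)-\Sigma^\lambda(s).
\]
Divide by $h$ and let $h\to0$. It follows that $u_s^\lambda\in\F$, with a bound independent of $s$.

For $\varphi\in\mathcal T$, the functions $y_\pm=u_s^\lambda e^{\pm\varphi}$ belong to $\F$ by Lemma \ref{lem:test}$(a)$, and
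\begin{align*}
1-\la y_-,P(u_t^\lambda e^\varphi)\ra={}&\bigl(1-\la u_s^\lambda,u_t^\lambda\ra\bigr)+\la(1-P)y_-,y_+\ra\\
&+\la(1-P)y_-,(u_t^\lambda-u_s^\lambda)e^\varphi\ra .
\end{align*}
The first term on the right is nonnegative. The second is $\varepsilon h\,\E(y_-,y_+)+o(h)$. The third is $o(h)$ by \eqref{lip}. Thus \eqref{twotimes} gives, for a.e.\ $s$,
\[
\int\varphi\,\partial_s\rho_s^\lambda\,\de m+\varepsilon\E(u_s^\lambda e^\varphi,u_s^\lambda e^{-\varphi})\le(\Sigma^\lambda)'(s).
\]
Integrating over the intervals of a partition, we obtain
\begin{equation}\label{upperlambda}
\ell_{\rho^\lambda}(\varphi)+\varepsilon\int_0^1\E(u_t^\lambda e^{\varphi_t},u_t^\lambda e^{-\varphi_t})\,\de t\le S\qquad\text{for all }\varphi\in\mathcal S .
\end{equation}

\emph{Step 4: removing the average.} As $\lambda\to\infty$, we have $\rho_t^\lambda\to\rho_t$ in $L^1$ and $u_t^\lambda\to u_t$ in $L^2$, uniformly in $t$. Taking $\varphi=0$ in \eqref{upperlambda} bounds $u^\lambda$ in $L^2(0,1;\F)$. So $u$ belongs to this space, and $u^\lambda\to u$ weakly in it. In particular, $\rho$ is admissible.

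By \eqref{CS} with $s=t$,
\[
\la u_t^\lambda,(1-P_h)u_t^\lambda\ra\le\int k_\lambda(r)\la u_{t-r},(1-P_h)u_{t-r}\ra\,\de r\le h\int k_\lambda(r)\,\E(u_{t-r})\,\de r .
\]
Divide by $h$, let $h\to0$ and integrate over a period. Since both curves are even, we get $\int_0^1\E(u_t^\lambda)\,\de t\le\int_0^1\E(u_t)\,\de t$. The convergence in $L^2(0,1;\F)$ is therefore strong. By Lemma \ref{lem:test}$(a)$ we can pass to the limit in \eqref{upperlambda}, which gives $\mathcal J_\varepsilon(\rho)\le S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BB}]
Propositions \ref{prop:mobility}, \ref{prop:lower} and \ref{prop:upper} give the formula. When the cost is finite, they also give a minimizing triple with curve $\rho^\varepsilon$.

Let $(\rho,a,v)$ be any minimizing triple, and fix $0<t<1$. Let $\rho'$ and $\rho''$ be the restrictions of $\rho$ to $[0,t]$ and $[t,1]$, rescaled to $[0,1]$. By Proposition \ref{prop:lower} and concatenation of step functions,
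\[
S_{\varepsilon t}(\rho_0,\rho_t)+S_{\varepsilon(1-t)}(\rho_t,\rho_1)\le\mathcal J_{\varepsilon t}(\rho')+\mathcal J_{\varepsilon(1-t)}(\rho'')\le\mathcal J_\varepsilon(\rho)\le S_\varepsilon(\rho_0,\rho_1).
\]
Lemma \ref{lem:glue} forces $\rho_t=\rho_t^\varepsilon$. Proposition \ref{prop:mobility} then determines $(a,v)$.
\end{proof}

\subsection{Proof of the solvability criterion}\label{sec:proofsystem}

Strong ergodicity concerns a set and its complement. Corollary \ref{cor} turns it into a statement about any two sets.

\begin{lemma}\label{lem:UP}
If the semigroup is strongly ergodic, then for all $t>0$ and $0<\delta<1$,
\[
\inf\{\hR_t(A\times B):\hm(A)\ge\delta,\ \hm(B)\ge\delta\}>0 .
\]
\end{lemma}

\begin{proof}
By \eqref{compare}, it is enough to treat $t=1$. Suppose that $\hm(A_n),\hm(B_n)\ge\delta$ and $\hR_1(A_n\times B_n)\to0$. The functions $h_n=P_1(w\mathbf 1_{A_n})/w$ are nonnegative, have norm at most one in $L^2(\hm)$, and satisfy
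\[
\int_Bh_n\,\de\hm=\hR_1(A_n\times B)\qquad\text{for every Borel set }B.
\]
Along a subsequence, their laws under $\hm$ converge to a probability measure $\nu$ on $[0,\infty)$.

The mean of $\nu$ is $\lim\hR_1(A_n\times X)$. It is positive because the marginal of $\hR_1$ is equivalent to $\hm$. On the other hand, for $\eta>0$ Markov's inequality gives $\hm(h_n\le\eta)\ge\delta-\hR_1(A_n\times B_n)/\eta$. Hence $\delta\le\nu(\{0\})<1$.

Choose $\eta_n\to0$ so slowly that the sets $D_n=\{h_n\le\eta_n\}$ satisfy $\hm(D_n)\to\nu(\{0\})$. Then $\hR_1(A_n\times D_n)\le\eta_n$, and \eqref{compare} gives
\[
\la wh_n,P_1(w\mathbf 1_{D_n})\ra=\hR_2(A_n\times D_n)\le\sqrt{\eta_n}.
\]
For fixed $\eta>0$ we have $\mathbf 1_{D_n^c}\le h_n/\eta+\mathbf 1_{\{\eta_n<h_n\le\eta\}}$, so
\[
\hR_1(D_n^c\times D_n)\le\frac{\sqrt{\eta_n}}\eta+\hm(\eta_n<h_n\le\eta)^{1/2}.
\]
The upper limit of the right-hand side is at most $\nu((0,\eta])^{1/2}$, which tends to zero with $\eta$. Thus $\hR_1(D_n\times D_n^c)\to0$, while $\hm(D_n)\hm(D_n^c)$ has a positive limit. This contradicts strong ergodicity.
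\end{proof}

The next proposition is purely static. It assumes neither a density for the reference measure nor finiteness of the cost.

\begin{proposition}\label{prop:scaling}
Let $\mu_0,\mu_1$ be probability measures. Let $\sQ$ be a measure of mass at most one whose marginals are absolutely continuous with respect to $\mu_0$ and $\mu_1$. Assume that for each $0<\delta<1$ there is $c(\delta)>0$ such that
\begin{equation}\label{U}
\mu_0(A)\ge\delta,\quad\mu_1(B)\ge\delta\quad\Longrightarrow\quad\sQ(A\times B)\ge c(\delta).
\end{equation}
\begin{enumerate}[$(a)$]
\item There are probability measures $\gamma_n=e^{\alpha_n\oplus\beta_n}\sQ$, with real Borel $\alpha_n,\beta_n$, whose marginals tend to $\mu_0,\mu_1$ in total variation.
\item For every such sequence there are constants $c_n$ and real Borel functions $\alpha,\beta$ such that $\alpha_n+c_n\to\alpha$ in $\mu_0$-probability and $\beta_n-c_n\to\beta$ in $\mu_1$-probability. Moreover, $\gamma_n\to e^{\alpha\oplus\beta}\sQ$ in total variation.
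\end{enumerate}
\end{proposition}

\begin{proof}
Define the upper quantile $q_\delta(\alpha)=\max\{s:\mu_0(\alpha\ge s)\ge\delta\}$, so that $\mu_0(\alpha>q_\delta(\alpha))\le\delta$. Define $q'_\delta(\beta)$ in the same way using $\mu_1$. By \eqref{U},
\begin{equation}\label{quantile}
\log\int e^{\alpha\oplus\beta}\de\sQ\ge q_\delta(\alpha)+q'_\delta(\beta)+\log c(\delta).
\end{equation}

$(a)$ Give $L^\infty(\mu_0)\times L^\infty(\mu_1)$ the norm $\|(\alpha,\beta)\|=\|\alpha\|_\infty+\|\beta\|_\infty$, and define $\mathfrak D$ on it as in Lemma \ref{lem:static}. We have $\int\alpha\,\de\mu_0\le q_\delta(\alpha)+2\delta\|\alpha\|_\infty$, and likewise for $\beta$. By \eqref{quantile}, the continuous function $\mathfrak D-2\delta\|\cdot\|$ is bounded above.

Ekeland's variational principle \cite{Eke74} therefore gives a point $z=(\alpha,\beta)$ such that
\[
\mathfrak D(z')-\mathfrak D(z)\le3\delta\|z'-z\|\qquad\text{for all }z'.
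\]
The derivative of $\mathfrak D$ at $z$ is the difference between $(\mu_0,\mu_1)$ and the marginals of the normalized measure $e^{\alpha\oplus\beta}\sQ$. Both differences thus have total variation norm at most $3\delta$. Let $\delta\to0$.

$(b)$ \emph{Step 1: the potentials are bounded in probability.} Shift them by opposite constants so that $q_{1/4}(\alpha_n)=0$. The rectangle $\{\alpha_n\le0\}\times\{\beta_n\le q'_{1/4}(\beta_n)\}$ has $\gamma_n$-mass at least $\frac12-o(1)$ and at most $\exp q'_{1/4}(\beta_n)$. Hence $q'_{1/4}(\beta_n)\ge-\log3$ for large $n$. For $\delta\le\frac14$, inequality \eqref{quantile} and the monotonicity of quantiles now give
\[
q_\delta(\alpha_n)\le\log\frac3{c(\delta)},\qquad q'_\delta(\beta_n)\le\log\frac1{c(\delta)} .
\]
This controls the upper tails. For the lower tails, split according to whether $\beta_n\le q'_\delta(\beta_n)$. We get
\[
\mu_0(\alpha_n<-K)\le\frac{e^{-K}}{c(\delta)}+\delta+o(1),
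\]
and similarly for $\beta_n$. Both sequences are therefore bounded in probability. After a further bounded shift, we may assume that $\int\arctan\alpha_n\,\de\mu_0=0$.

\emph{Step 2: the potentials are Cauchy in probability.} Put $h=\alpha_n-\alpha_k$ and $h'=\beta_k-\beta_n$, so that $\gamma_n=e^{h(x)-h'(y)}\gamma_k$. Consider
\[
I_{nk}=\int\bigl(\arctan h(x)-\arctan h'(y)\bigr)\bigl(e^{h(x)-h'(y)}-1\bigr)\de\gamma_k .
\]
This is the integral of the first factor against $\gamma_n-\gamma_k$, so it depends only on the marginals of these plans. Hence $I_{nk}\to0$ as $n,k\to\infty$. The integrand is nonnegative.

Fix $\eta>0$ and $\delta\le\frac12$. By Step 1, there is $K$ such that, for all $n,k$, the bounds $|\alpha_n|,|\alpha_k|\le K$ and $|\beta_n|,|\beta_k|\le K$ hold outside sets of $\mu_0$- and $\mu_1$-measure at most $\delta/2$. Suppose that $|h(x)-h'(y)|\ge\eta$ on a rectangle $A\times B$ with $\mu_0(A),\mu_1(B)\ge\delta$. Removing the exceptional sets and using \eqref{U}, we get
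\[
I_{nk}\ge\frac{\eta\,(1-e^{-\eta})}{1+4K^2}\,e^{-2K}c(\delta/2).
\]
So no such rectangle exists when $n,k$ are large.

Let $s=s_{nk}$ be a median of $h'$ under $\mu_1$. Taking $B=\{h'\le s\}$ and $B=\{h'\ge s\}$ gives
\[
\mu_0(h\ge s+\eta)<\delta,\qquad\mu_0(h\le s-\eta)<\delta .
\]
Taking next $A=\{h<s+\eta\}$ and $A=\{h>s-\eta\}$ gives $\mu_1(|h'-s|\ge2\eta)<2\delta$. Thus $h-s_{nk}$ and $h'-s_{nk}$ tend to zero in probability.

By the normalization,
\[
\int\bigl(\arctan(\alpha_k+s_{nk})-\arctan\alpha_k\bigr)\de\mu_0\to0 .
\]
Since the $\alpha_k$ are bounded in probability, this forces $s_{nk}\to0$. Both sequences of potentials are therefore Cauchy in probability. Call their limits $\alpha$ and $\beta$.

\emph{Step 3: the plans converge.} The densities $e^{\alpha_n\oplus\beta_n}$ converge to $e^{\alpha\oplus\beta}$ in $\sQ$-measure. They are uniformly integrable, because
\[
\gamma_n(\alpha_n\oplus\beta_n>2K)\le\mu_0(\alpha_n>K)+\mu_1(\beta_n>K)+o(1),
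\]
where the last term does not depend on $K$. Hence they converge in $L^1(\sQ)$.
\end{proof}

For the converse, we build optimal plans out of almost invariant functions. Let $\mathbb L$ be the quotient of $L^0(\hm)$ by the constants. It is a Polish space for the invariant metric given by
\[
|h|_{\mathbb L}=\inf_{c\in\R}\int|h-c|\wedge1\,\de\hm .
\]

\begin{lemma}\label{lem:obstruction}
Let the semigroup be irreducible. Suppose that there are bounded Borel functions $\chi_k$ such that $\inf_k|\chi_k|_{\mathbb L}>0$ and $Y=\sum_k|\dn\chi_k|$ satisfies $e^{2Y}\in L^1(\hR_\varepsilon)$. For $\omega\in\{0,1\}^{\mathbb N}$ put $c_\omega=\sum_k\omega_k\dn\chi_k$, and let $\gamma_\omega$ be the probability measure proportional to $e^{c_\omega}\hR_\varepsilon$.

The marginals of every $\gamma_\omega$ have a.e.\ positive densities and finite cost. For some $\omega$, the system \eqref{system} with these marginals has no solution.
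\end{lemma}

\begin{proof}
The densities are positive because $\gamma_\omega$ is equivalent to $\hR_\varepsilon$. Also $H(\gamma_\omega\mid\hR_\varepsilon)<\infty$. By Lemma \ref{lem:static}$(c)$ the cost is finite, and $H(\cdot\mid\sQ)$ and $H(\cdot\mid\hR_\varepsilon)$ differ by a finite constant on the couplings of these marginals.

Let $\gamma$ be such a coupling with finite entropy. By \eqref{DV}, $Y\in L^1(\gamma)$. Integrating term by term gives $\int c_\omega\,\de\gamma=\int c_\omega\,\de\gamma_\omega$. A second use of \eqref{DV} gives $H(\gamma\mid\hR_\varepsilon)\ge H(\gamma_\omega\mid\hR_\varepsilon)$. Thus $\gamma_\omega$ is the optimal plan.

Suppose that \eqref{system} is solvable for every $\omega$. The solutions are positive a.e., so Lemma \ref{lem:static}$(b)$ gives real Borel functions with $c_\omega=\alpha_\omega\oplus\beta_\omega$ almost everywhere for $\hR_\varepsilon$. This measure is symmetric and $c_\omega$ is antisymmetric. Hence $c_\omega=\dn h_\omega$, where $h_\omega=(\beta_\omega-\alpha_\omega)/2$.

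The map $\dn:\mathbb L\to L^0(\hR_\varepsilon)$ is continuous. It is injective by irreducibility and \eqref{compare}, applied to level sets. By the Lusin--Souslin theorem \cite[Section 15]{Kec95}, a continuous injection between Polish spaces has a Borel inverse on its range. Since $\omega\mapsto c_\omega$ is continuous, the map $\omega\mapsto h_\omega\in\mathbb L$ is Borel.

Give $\{0,1\}^{\mathbb N}$ the uniform product measure. By Lusin's theorem, $\omega\mapsto h_\omega$ is uniformly continuous on a compact set of measure greater than $\frac12$. For each $k$, this set contains two points $\omega,\omega'$ that differ only in coordinate $k$. By injectivity, $h_\omega-h_{\omega'}=\pm\chi_k$ in $\mathbb L$. Uniform continuity then gives $|\chi_k|_{\mathbb L}\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:system}]
$(a)$ We first check \eqref{U} for $\sQ=(\sqrt{\rho_0}\otimes\sqrt{\rho_1})\sR_\varepsilon$. Given $\delta$, choose $b>0$ such that $\mu_i(\sqrt{\rho_i}<bw)\le\delta/2$ for $i=0,1$. Let $\mu_0(A),\mu_1(B)\ge\delta$, and remove these exceptional sets to obtain $A'$ and $B'$. Since $\mu_i\ll\hm$, both $\hm(A')$ and $\hm(B')$ are bounded below by a positive constant that does not depend on $A,B$. As $\sQ(A\times B)\ge b^2\hR_\varepsilon(A'\times B')$, Lemma \ref{lem:UP} gives \eqref{U}.

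Proposition \ref{prop:scaling} now provides a solution $f=\sqrt{\rho_0}\,e^\alpha$, $g=\sqrt{\rho_1}\,e^\beta$. Every solution has this form. Indeed, $f>0$ a.e.\ on $\{\rho_0>0\}$. Moreover $P_\varepsilon g>0$ a.e.\ by Lemma \ref{lem:UP}, so $f=0$ a.e.\ on $\{\rho_0=0\}$. The same holds for $g$. Uniqueness follows by applying Proposition \ref{prop:scaling}$(b)$ to a sequence that alternates between two solutions.

To prove continuity, let $\rho_i^n\to\rho_i$ in $L^1$, with corresponding plans $\gamma^n$. Restricting $\gamma^n$ to $\{\rho_0>0\}\times\{\rho_1>0\}$ removes a mass that tends to zero. The restriction has the form $e^{\alpha\oplus\beta}\sQ$, where $\alpha,\beta$ take values in $[-\infty,\infty)$. As $k\to\infty$, the functions $e^{T_k\alpha\oplus T_k\beta}$ converge to $e^{\alpha\oplus\beta}$ in $L^1(\sQ)$, being dominated by $\max\{1,e^{\alpha\oplus\beta}\}$. After truncating and normalizing, $\gamma^n$ is thus within $o(1)$ of a sequence to which Proposition \ref{prop:scaling}$(b)$ applies. By uniqueness, its limit is $(f\otimes g)\sR_\varepsilon$.

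The last assertion of $(a)$ follows from Lemma \ref{lem:static}$(b)$, formula \eqref{interp} and Theorem \ref{thm:BB}.

$(b)$ If the semigroup is not irreducible, \eqref{compare} gives a set $A$ with $0<\hm(A)<1$ and $\sR_\varepsilon(A\times A^c)=0$. No solution exists for densities concentrated on $A$ and on $A^c$.

Now let it be irreducible but not strongly ergodic. By \eqref{compare} and passage to a subsequence, there are sets $A_k$ with
\[
\inf_k\hm(A_k)\hm(A_k^c)>0,\qquad\hR_\varepsilon(\dn\mathbf 1_{A_k}\ne0)\le e^{-k^2}.
\]
Take $\chi_k=\mathbf 1_{A_k}$. Then $|\chi_k|_{\mathbb L}=\min\{\hm(A_k),\hm(A_k^c)\}$ and $\hR_\varepsilon(Y\ge n)\le\sum_{k\ge n}e^{-k^2}$. So Lemma \ref{lem:obstruction} applies.

$(c)$ Take $w=1$. For a Borel set $A$ and $u=P_{1/2}\mathbf 1_A$, the spectral theorem gives
\[
\max\{\E(u),\|u-\mathbf 1_A\|_2^2\}\le\la\mathbf 1_A,(1-P_1)\mathbf 1_A\ra=\sR_1(A\times A^c).
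\]
Since $\operatorname{Var}_m(\mathbf 1_A)=m(A)m(A^c)$, the weak Poincar\'e inequality implies strong ergodicity.

Conversely, suppose that the inequality fails for some $r>0$. Then there are $u_n\in\F$ with $\|u_n\|_\infty=1$, $\operatorname{Var}_m(u_n)\ge r$ and $\E(u_n)\to0$. The level sets $A_{n,s}=\{u_n>s\}$ satisfy
\begin{gather*}
\int_{-1}^1\sR_1(A_{n,s}\times A_{n,s}^c)\,\de s=\frac12\iint|\dn u_n|\,\de\sR_1\le\frac12\sqrt{2\E(u_n)}\to0,\\
\int_{-1}^1m(A_{n,s})\,m(A_{n,s}^c)\,\de s=\frac12\iint|\dn u_n|\,\de m\,\de m\ge\frac r2 .
\end{gather*}
The second integrand is at most $\frac14$, so it is at least $r/8$ on a set of levels of length at least $r$. Among these levels we can choose $s_n$ such that $\sR_1(A_{n,s_n}\times A_{n,s_n}^c)\to0$. The semigroup is therefore not strongly ergodic.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex:torus}]
Take $w=1$. The measure $\sR_\varepsilon$ is the law of $(x,x+s\xi)$, where $x$ is uniform and $s$ is an independent centered Gaussian of variance $\varepsilon$. Irreducibility follows from the ergodicity of the irrational flow.

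Since the slope is Liouville, there are $n_k\in\mathbb Z^2$ with $|n_k|\ge2$ and $|n_k\cdot\xi|\le|n_k|^{-k}$. The functions $\chi_k(x)=\cos(2\pi n_k\cdot x)$ all have the same nondegenerate law, so $|\chi_k|_{\mathbb L}$ is a positive constant. Moreover $Y(x,x+s\xi)\le C|s|$, and Lemma \ref{lem:obstruction} applies.

Since $\sum_k|n_k\cdot\xi|\,|n_k|^j<\infty$ for every $j$, the $x$-derivatives of order $j$ of $c_\omega(x,x+s\xi)$ are bounded by $C_j|s|$. The two marginal densities of $\gamma_\omega$ are proportional to the Gaussian averages in $s$ of $e^{c_\omega(x,x+s\xi)}$ and $e^{c_\omega(x-s\xi,x)}$. They are therefore smooth and strictly positive.
\end{proof}

\begin{thebibliography}{GNRT26}

\bibitem[Aid98]{Aid98} S. Aida. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. \emph{J. Funct. Anal.} 158 (1998).

\bibitem[BB00]{BB00} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84 (2000).

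\bibitem[Beu60]{Beu60} A. Beurling. An automorphism of product measures. \emph{Ann. of Math.} 72 (1960).

\bibitem[CGP16]{CGP16} Y. Chen, T. T. Georgiou and M. Pavon. On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint. \emph{J. Optim. Theory Appl.} 169 (2016).

\bibitem[CL95]{CL95} P. Cattiaux and C. L\'eonard. Large deviations and Nelson processes. \emph{Forum Math.} 7 (1995).

\bibitem[CLMZ22]{CLMZ22} S.-N. Chow, W. Li, C. Mou and H. Zhou. Dynamical Schr\"odinger bridge problems on graphs. \emph{J. Dynam. Differential Equations} 34 (2022).

\bibitem[CMR94]{CMR94} Z.-Q. Chen, Z.-M. Ma and M. R\"ockner. Quasi-homeomorphisms of Dirichlet forms. \emph{Nagoya Math. J.} 136 (1994).

\bibitem[Dav87]{Dav87} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109 (1987).

\bibitem[DG87]{DG87} D. A. Dawson and J. G\"artner. Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. \emph{Stochastics} 20 (1987).

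\bibitem[Eke74]{Eke74} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem[FG97]{FG97} H. F\"ollmer and N. Gantert. Entropy minimization and Schr\"odinger processes in infinite dimensions. \emph{Ann. Probab.} 25 (1997).

\bibitem[For40]{For40} R. Fortet. R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger. \emph{J. Math. Pures Appl.} 19 (1940).

\bibitem[FOT11]{FOT11} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. Second edition, de Gruyter, 2011.

\bibitem[GLR17]{GLR17} I. Gentil, C. L\'eonard and L. Ripani. About the analogy between optimal transport and minimal entropy. \emph{Ann. Fac. Sci. Toulouse Math.} 26 (2017).

\bibitem[GNB22]{GNB22} P. Ghosal, M. Nutz and E. Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.} 283 (2022).

\bibitem[GNRT26]{GNRT26} M. Garatti, L. Nenna, S. Rota Nodari and L. Tamanini. A PDE approach to Benamou--Brenier formula for the Schr\"odinger problem. arXiv:2604.26023.

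\bibitem[GR92]{GR92} D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 14 (1992).

\bibitem[GT20]{GT20} N. Gigli and L. Tamanini. Benamou--Brenier and duality formulas for the entropic cost on $\mathrm{RCD}^*(K,N)$ spaces. \emph{Probab. Theory Related Fields} 176 (2020).

\bibitem[GTT22]{GTT22} N. Gigli, L. Tamanini and D. Trevisan. Viscosity solutions of Hamilton--Jacobi equation in $\mathrm{RCD}(K,\infty)$ spaces and applications to large deviations. arXiv:2203.11701.

\bibitem[Jam74]{Jam74} B. Jamison. Reciprocal processes. \emph{Z. Wahrsch. Verw. Gebiete} 30 (1974).

\bibitem[Kec95]{Kec95} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KP26]{KP26} J. Krautz and J.-F. Pietschmann. The Schr\"odinger problem on metric graphs. arXiv:2607.00655.

\bibitem[Kra18]{Kra18} R. Kraaij. Large deviations of the trajectory of empirical distributions of Feller processes on locally compact spaces. \emph{Ann. Probab.} 46 (2018).

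\bibitem[Kus89]{Kus89} S. Kusuoka. Dirichlet forms on fractals and products of random matrices. \emph{Publ. Res. Inst. Math. Sci.} 25 (1989).

\bibitem[L\'eo14]{Leo14} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34 (2014).

\bibitem[Maa11]{Maa11} J. Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.} 261 (2011).

\bibitem[Mie11]{Mie11} A. Mielke. A gradient structure for reaction--diffusion systems and for energy-drift-diffusion systems. \emph{Nonlinearity} 24 (2011).

\bibitem[MPR14]{MPR14} A. Mielke, M. A. Peletier and D. R. M. Renger. On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion. \emph{Potential Anal.} 41 (2014).

\bibitem[Nut21]{Nut21} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.

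\bibitem[RT93]{RT93} L. R\"uschendorf and W. Thomsen. Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} 17 (1993).

\bibitem[RW01]{RW01} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185 (2001).

\bibitem[Sa\u{g}18]{Sag18} M. Sa\u{g}lam. Near log-convexity of measured heat in (discr) time and consequences. arXiv:1808.06717.

\bibitem[Sch31]{Sch31} E. Schr\"odinger. \"Uber die Umkehrung der Naturgesetze. \emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.} (1931).

\bibitem[Sch80]{Sch80} K. Schmidt. Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere. \emph{Israel J. Math.} 37 (1980).

\end{thebibliography}
\end{document}
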